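# Stochastic Shortest Path with Sparse Adversarial Costs and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial Stochastic Shortest Path (SSP) problems with known transitions in which at most $M$ state-action pairs carry cost in each episode. Johnson, Rumi, Pike-Burke and Rebeschini showed that, with full information, $M$ replaces the number $SA$ of state-action pairs in the regret. They asked whether the same holds under bandit feedback. We show that it does not, and we determine what sparsity gives instead. For $K$ episodes, diameter $D$ and optimal hitting time at most $T$, the best bandit regret guarantee independent of $SA$ is $\Theta(\min\{DK,(DMT^2K^2)^{1/3}\})$. If only the total cost of each episode is observed, sublinear regret remains possible in MDPs of any size, and the optimal rate for large $K$ is $\Theta(MTK/\log^2K)$. Both rates are tight up to universal constants. The second follows from a general theorem: adversarial linear bandits with non-negative, $\ell_1$-bounded actions and losses have dimension-free minimax regret $\Theta(K/\log^2K)$.

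## 1 Introduction

In the adversarial SSP problem, a learner travels to a goal state in each of $K$ episodes while the costs change arbitrarily between episodes [2, 3]. With known transitions, the minimax regret is $\tilde\Theta(\sqrt{DT_\star K})$ under full information and $\tilde\Theta(\sqrt{DT_\star SAK})$ under bandit feedback [2]. Here $D$ is the diameter and $T_\star$ is the expected hitting time of the best policy.

In applications such as routing, $SA$ is enormous but few links are congested at once. Johnson et al. [1] modelled this by allowing at most $M$ non-zero costs per episode. They obtained full-information regret $O(\sqrt{DT_\star K\log(MT_\star)})$. This bound is *dimension-free*: it does not involve $SA$.

A learner in a very large network, however, rarely sees every cost. It sees the costs along its own route (*bandit feedback*), or only their sum (*aggregate feedback*). Sparsity matters more in these settings, because the known bounds are polynomial in $SA$ rather than logarithmic. Johnson et al. left partial feedback open, and asked in particular whether $\sqrt M$ replaces $\sqrt{SA}$ in the bandit regret. We address the general question:

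*Does sparsity allow dimension-free learning from partial feedback, and at what rate?*

The proposed replacement is valid for multi-armed bandits [4, 5], but we show that it fails for SSP. A single non-zero cost per episode can force regret $\Omega(\sqrt{DT_\star SAK})$ when $K$ is large. Dimension-free learning is nevertheless possible, at the rate $K^{2/3}$.

Under aggregate feedback the learner cannot tell which part of its route was costly. The problem becomes a sparse linear bandit, where linear regret is in general unavoidable in high dimension [13, 14]. Non-negativity of the costs changes this, and the optimal rate is $K/\log^2K$. The table shows the dimension-free minimax regret as a function of $K$, with all other parameters fixed.

| Feedback | Episodes of at most $H$ steps | General SSP |
|---|---|---|
| Full information [1] | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |
| Bandit | $\tilde\Theta(\sqrt K)$ | $\Theta(K^{2/3})$ |
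| Aggregate | $\tilde\Theta(K^{H/(H+1)})$ | $\Theta(K/\log^2K)$ |

**With known transitions, sparse costs permit dimension-free learning in all three feedback models, at three different rates.**

### 1.1 Contributions

- We answer the bandit question of [1] negatively, already for $M=1$ (Theorem 3.1).
- We give an efficient algorithm that matches the dimension-free lower bound up to a universal constant, simultaneously in $M$, $D$, $T$ and $K$ (Theorem 4.1).
- We identify the tail of the optimal hitting time as the obstacle. A bound on its $\alpha$-th moment, $1\le\alpha\le2$, gives the optimal exponent $2/(2+\alpha)$ (Theorems 3.1 and 4.1, Corollary 4.3).
- We determine the rate under aggregate feedback (Theorem 5.1), through a result for all non-negative linear bandits (Theorem 5.2). We also find the optimal exponent for every bounded episode length (Theorem 5.6).

**Technical contributions.** The main new tool is a loss estimator for linear bandits of unbounded dimension (Lemma 5.3). Regression on the frequently used coordinates is misspecified, and regression can amplify misspecification [20]. We run an $L^1$-stable regression at $2n$ frequency thresholds. The bias at each threshold is a product of two factors, and each factor is summable over the thresholds. Choosing thresholds separately for each action then gives average bias $O(n^{-2})$. For bandit feedback, we design a shifted Tsallis regularizer whose range is independent of $SA$ and which loses no logarithmic factor.

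### 1.2 Related works

**Adversarial SSP** was introduced in [3]. Chen, Luo and Wei [2] found the non-sparse rates. We use their ideas of truncating episodes and of surcharging late steps, and our bandit lower bound modifies their instance. Recent optimal bounds for finite-horizon MDPs with unknown transitions [12] are polynomial in $SA$. For SSP, sparsity cannot remove such a dependence when transitions are unknown [1].

**Aggregate feedback** goes back to routing with end-to-end delays [6]. It has been studied for combinatorial bandits [7], tabular MDPs [8, 9, 10] and linear MDPs [11]. All these bounds are polynomial in the dimension.

**Sparse bandits.** Multi-armed bandits with $M$-sparse losses have regret $\tilde\Theta(\sqrt{MK})$ for large $K$ [4, 5]. For sparse linear bandits, polynomial dependence on the dimension has been avoided under assumptions on the action set, such as being a ball [15] or admitting well-conditioned exploration [14]. The $K^{2/3}$ rate in [14] comes from actions that are informative but costly, a mechanism different from ours. Theorem 5.2 assumes only non-negativity and $\ell_1$ bounds.

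## 2 Preliminaries

### 2.1 Problem setting

A finite MDP has a start state $s_0$, a goal $g$ and a known transition function $P$. As in [2], the available actions may depend on the state. We write $\Gamma$ for the set of state-action pairs and $SA=|\Gamma|$. A common action set can be obtained by adding zero-cost actions that stay in place, so this convention does not affect dimension-free statements.

An oblivious adversary fixes $c_1,\dots,c_K:\Gamma\to[0,1]$, each with at most $M$ non-zero entries. The learner may randomize and use its whole history, and must reach $g$ almost surely in every episode. It observes its trajectory. As in [1, 2], information on costs arrives at the end of the episode.

- Under **bandit feedback** the learner sees $c_k(e)$ for every visited pair $e$. Under **aggregate feedback** it sees only the total cost of the episode.
- A stationary policy $\pi$ is **proper** if it reaches $g$ almost surely from every state. Its expected hitting time from $s$ is $T^\pi(s)$.
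- The **occupancy measure** $q_\pi(e)$ is the expected number of visits to $e$ starting from $s_0$. The expected cost of $\pi$ in episode $k$ is $J^\pi_k=\langle q_\pi,c_k\rangle$.
- The **diameter** is at most $D$ if some deterministic policy $\pi_f$, called the fast policy, has $T^{\pi_f}(s)\le D$ for all $s$.
- The **regret** $R_K$ is the learner's total cost minus $\sum_kJ_k^{\pi^\star}$. Here $\pi^\star$ is a deterministic minimizer of this sum over proper policies. We write $I_\star$ for its random hitting time from $s_0$, so $T_\star=\mathbb E I_\star$.

Throughout, $M\ge1$ and $K\ge2$ are integers and $T\ge D\ge3$. These parameters are known to the learner. For $\alpha\in[1,2]$, the **dimension-free minimax regret** under bandit feedback is
$$\mathcal R^{\rm ban}_\alpha=\sup_{\text{MDP}}\ \inf_{\text{learner}}\ \sup_{c_1,\dots,c_K}\mathbb E[R_K].$$
The suprema range over MDPs of any size with diameter at most $D$, and over $M$-sparse costs for which some $\pi^\star$ has $\mathbb E[I_\star^\alpha]\le T^\alpha$. The standard model, $T_\star\le T$, is the case $\alpha=1$. We define $\mathcal R^{\rm agg}$ in the same way for aggregate feedback and $\alpha=1$. Playing $\pi_f$ shows that these quantities are at most $DK$. We set
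$$\rho=\min\Big\{1,\frac{MT^2}{D^2K}\Big\}.$$

The hitting time $I$ of a proper policy satisfies $I^2\le2\sum_{t=1}^I(I-t+1)$. By the Markov property, starting from $s$,
$$\mathbb E[I^2]\le 2\,T^\pi(s)\max_{s'}T^\pi(s').\tag{1}$$

We also need the following consequence of optimality, a form of which appears in [2]. Let $q^\star_t(e)$ be the probability that $\pi^\star$ uses $e$ at step $t$.

**Lemma 2.1.** *For every $h\ge1$, $\ \sum_k\sum_{t\ge h}\langle q^\star_t,c_k\rangle\le DK\,\mathbb P(I_\star\ge h)$.*

### 2.2 Online mirror descent

Online Mirror Descent (OMD) on a compact convex set $\mathcal Q\subset\mathbb R^d_{\ge0}$ starts at $q_1=\arg\min_{\mathcal Q}\psi$. Given a loss $z_k$, it moves to $q_{k+1}=\arg\min_{q\in\mathcal Q}\{\langle q,z_k\rangle+D_\psi(q,q_k)\}$, where $D_\psi$ is the Bregman divergence.

**Lemma 2.2.** *Let $\psi(q)=\sum_i\psi_i(q(i))$, where each $\psi_i''$ is positive, continuous and non-increasing on $[0,\infty)$. If all $z_k\ge0$, then for every $u\in\mathcal Q$,*
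$$\sum_k\langle q_k-u,z_k\rangle\le\underbrace{\psi(u)-\psi(q_1)}_{\rm Penalty}+\underbrace{\sum_k\sum_i\frac{z_k(i)^2}{2\psi_i''(q_k(i))}}_{\rm Stability}.$$

Both lemmas are proved in Appendix A. We also use the textbook guarantee for the negative entropy with step-size $\eta$ [13]. Suppose $\mathcal Q$ consists of distributions on $d$ points and contains one with full support. Then all iterates have full support, and
$$\sum_k\langle q_k-u,z_k\rangle\le\frac{\log d}\eta+\frac\eta2\sum_kV_k.\tag{2}$$
One may take $V_k=\|z_k\|_\infty^2$ for arbitrary losses, and $V_k=\sum_iq_k(i)z_k(i)^2$ for non-negative losses.

## 3 Failure of the $\sqrt M$ scaling under bandit feedback

If $M$ could replace $SA$, the bandit regret would be $\tilde O(\sqrt{DTMK})$. The next result rules this out.

**Theorem 3.1.**

*(a) For every integer $N\ge7$ there is an MDP with $SA\le N$ and diameter at most $D$ in which every learner with bandit feedback has*
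$$\mathbb E[R_K]\ge\tfrac1{288}\min\big\{DK,\ \sqrt{DTNK},\ (DMT^2K^2)^{1/3}\big\}$$
*for some $M$-sparse costs with $T_\star\le T$.*

*(b) For every $\alpha\in[1,2]$, $\ \mathcal R^{\rm ban}_\alpha\ge\frac1{864}DK\rho^{\alpha/(2+\alpha)}$.*

For $M=1$ and $K\ge\max\{TN/D,\,DN^3/T\}$, part (a) gives $\Omega(\sqrt{DTNK})$. This is the rate for arbitrary costs.

**Proof intuition.** The learner chooses among $n$ loops, each of which lasts $L$ steps on average. The adversary charges about $M$ of them at random, so a loop costs about $ML/n$. This is at most $D$ as long as $L\lesssim nD/M$. Very long loops are compatible with $T_\star\le T$ provided they are entered only with probability $\epsilon\approx T/L$.

The learner therefore faces an $n$-armed bandit with $\epsilon K$ useful rounds, in which losses have mean about $D$ and variance about $DL$. Its regret is of order
$$\min\big\{\epsilon DK,\sqrt{\epsilon DLnK}\big\}\approx\min\big\{MTK/n,\sqrt{DTnK}\big\}.$$
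Balancing the two terms over $n$ gives $K^{2/3}$. The full proof is in Appendix B.

## 4 The benefits of sparsity under bandit feedback

We now match Theorem 3.1(b). If $\rho=1$, the learner plays $\pi_f$. Otherwise, fix $\alpha\in[1,2)$ and set
$$L=\lceil T\rho^{-1/(2+\alpha)}\rceil,\qquad\epsilon=(T/L)^\alpha,\qquad\gamma=\sqrt{\frac{\epsilon}{MK}},\qquad\beta=\frac{2-\alpha}{3\alpha},$$
$$\lambda_h=(h/L)^\alpha,\qquad w_h=(h/L)^{\alpha-1}.$$

Let $\mathcal Q$ be the polytope of non-negative vectors $q=(q_h(e))_{h\in[L],e\in\Gamma}$ satisfying
$$\sum_aq_1(s,a)=\mathbb I\{s=s_0\},\qquad\sum_aq_{h+1}(s,a)=\sum_eP(s|e)q_h(e),\qquad\sum_{h=1}^L(\lambda_h-\lambda_{h-1})\|q_h\|_1\le\epsilon.$$
To execute $q$, the learner plays $a$ in state $s$ at step $h\le L$ with probability proportional to $q_h(s,a)$. It follows $\pi_f$ after step $L$. Then $q_h(e)$ is the probability of using $e$ at step $h$.

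We run OMD on $\mathcal Q$ with the regularizer
$$\psi(q)=2\sum_{h,e}w_h\,\phi\Big(\frac{q_h(e)}\gamma\Big),\qquad\phi(x)=\frac1\beta\Big(x-\frac{(1+x)^{1-\beta}-1}{1-\beta}\Big).$$
This is a shifted Tsallis entropy [17], with $\phi''(x)=(1+x)^{-1-\beta}$ and $0\le\phi(x)\le x/\beta$. Like the regularizer of [1], it has a finite gradient at the boundary. Writing $e^h_k$ for the pair used at step $h$ of episode $k$, the losses given to OMD are
$$z_{k,h}(e)=(1+\lambda_h)\,\frac{c_k(e)\,\mathbb I\{e_k^h=e\}}{q_{k,h}(e)+\gamma}.$$
They combine implicit exploration [16] with a surcharge on late steps [2]. Each update is a convex program in $L\cdot SA$ variables.

**Theorem 4.1.** *If $\mathbb E[I_\star^\alpha]\le T^\alpha$ with $\alpha\in[1,2)$, this learner has $\mathbb E[R_K]\le\frac{22}{2-\alpha}DK\rho^{\alpha/(2+\alpha)}$. In particular,*
$$\mathcal R_1^{\rm ban}=\Theta\big(\min\{DK,\ (DMT^2K^2)^{1/3}\}\big).$$

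*Proof.* Assume $\rho<1$. Since $\|q^\star_h\|_1=\mathbb P(I_\star\ge h)$, we have
$$\sum_{h\le L}(\lambda_h-\lambda_{h-1})\|q_h^\star\|_1=\mathbb E\big[\lambda_{\min\{I_\star,L\}}\big]\le\epsilon.$$
Hence $q^\star=(q_h^\star)_{h\le L}$ lies in $\mathcal Q$, and we apply Lemma 2.2 with $u=q^\star$.

*Penalty.* From $h^\alpha-(h-1)^\alpha\ge h^{\alpha-1}$ we get $w_h\le L(\lambda_h-\lambda_{h-1})$. Since $\psi\ge0$, the penalty is at most
$$\frac2{\beta\gamma}\sum_hw_h\|q_h^\star\|_1\le\frac{2\epsilon L}{\beta\gamma}.$$

*Stability.* Fix $k,h,e$, and write $c=c_k(e)$ and $x=q_{k,h}(e)/\gamma$. Let $\mathbb E_k$ denote expectation given the earlier episodes. Then $\mathbb E_k[z_{k,h}(e)^2]\le4cx/(\gamma(1+x)^2)$. The second derivative of $\psi$ in this coordinate is $2w_h\gamma^{-2}(1+x)^{-1-\beta}$. So the coordinate contributes, in expectation, at most
$$\frac{\gamma c}{w_h}\,x(1+x)^{\beta-1}\le\frac{\gamma c}{w_h}\,x^\beta.$$
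For every $v>0$ we have $x^\beta\le vx+v^{-\beta/(1-\beta)}$, as one sees by comparing $x$ with $v^{-1/(1-\beta)}$. Take $v=\lambda_hw_h=(h/L)^{2\alpha-1}$. Since $\beta/(1-\beta)=(2-\alpha)/(4\alpha-2)$, the contribution is at most
$$\lambda_h\,q_{k,h}(e)\,c+\gamma c\,(h/L)^{-\alpha/2}.$$
Now $\|c_k\|_1\le M$ and $\sum_{h\le L}(h/L)^{-\alpha/2}\le2L/(2-\alpha)$. The expected stability in episode $k$ is therefore at most
$$\sum_h\lambda_h\langle q_{k,h},c_k\rangle+\frac{2\gamma ML}{2-\alpha}.\tag{3}$$

*Bias.* Using $q^2/(q+\gamma)\ge q-\gamma$,
$$\mathbb E_k\langle q_k,z_k\rangle\ge\sum_h(1+\lambda_h)\langle q_{k,h},c_k\rangle-2\gamma ML,\qquad\mathbb E_k\langle q^\star,z_k\rangle\le\sum_h(1+\lambda_h)\langle q^\star_h,c_k\rangle.$$
The learner's surcharge cancels the first term of (3). By Lemma 2.1, the comparator's surcharge is
$$\sum_k\sum_{h\le L}\lambda_h\langle q_h^\star,c_k\rangle=\sum_{h\le L}(\lambda_h-\lambda_{h-1})\sum_k\sum_{t=h}^L\langle q_t^\star,c_k\rangle\le\epsilon DK.$$

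*Truncation.* For $q\in\mathcal Q$ the masses $\|q_h\|_1$ are non-increasing, and the weights $\lambda_h-\lambda_{h-1}$ sum to one. Thus $\|q_L\|_1\le\epsilon$, and the learner's steps after $L$ cost at most $\epsilon DK$ in expectation. Dropping the comparator's steps after $L$ only lowers its cost.

Combining these bounds,
$$\mathbb E[R_K]\le\frac{2\epsilon L}{\beta\gamma}+\frac{2\gamma MLK}{2-\alpha}+2\gamma MLK+2\epsilon DK\le\frac{14}{2-\alpha}L\sqrt{\epsilon MK}+2\epsilon DK.$$
The choice of $L$ gives $\epsilon\le\rho^{\alpha/(2+\alpha)}$. Moreover $T\sqrt{MK}=DK\sqrt\rho$ and $L\le2T\rho^{-1/(2+\alpha)}$, so
$$L\sqrt{\epsilon MK}=(L/T)^{1-\alpha/2}\,T\sqrt{MK}\le\sqrt2\,DK\rho^{\alpha/(2+\alpha)}.$$
This proves the upper bound. The matching lower bound is Theorem 3.1(b). ∎

**Remark 4.2.** Together with the $\tilde O(\sqrt{DTSAK})$ bound of [2], this shows that Theorem 3.1(a) is tight up to logarithmic factors for every $N$. The effective dimension under bandit feedback is $\min\{N,(M^2TK/D)^{1/3}\}$, which grows with the number of episodes.

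### 4.1 Recovering the $\sqrt K$ rate

**Corollary 4.3.** *If $\mathbb E[I_\star^2]\le T^2$, some learner has $\mathbb E[R_K]\le26\,T\sqrt{MK}\log(e/\rho)$.*

*Proof.* By Jensen's inequality, Theorem 4.1 applies with $\alpha=2-1/\log(e/\rho)$. We have $\frac12-\frac\alpha{2+\alpha}\le\frac{2-\alpha}6$, so $\rho^{\alpha/(2+\alpha)}\le e^{1/6}\sqrt\rho$. Finally, $DK\sqrt\rho\le T\sqrt{MK}$. ∎

By (1), the assumption holds whenever $T^2\ge2T_\star\max_sT^{\pi^\star}(s)$. Thus $\sqrt M$ scaling returns once a second moment is controlled. By Theorem 3.1(b), the factor $T$ cannot be improved to $\sqrt{DT}$ even then.

## 5 Aggregate feedback setting

We now suppose that the learner sees only the total cost of each episode.

**Theorem 5.1.** *There is a universal constant $C$ such that, for all $K\ge2^{\max\{M,T\}}$,*
$$\frac{MTK}{48\log_2^2K}\le\mathcal R^{\rm agg}\le\frac{C\,MTK}{\log_2^2K}.$$
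*The upper bound holds for every $K\ge2$. The lower bound holds for an MDP with at most $8K$ states and three actions.*

In particular, no bound of the form $K^{1-\delta}\,\mathrm{poly}(M,T,\log SA)$ is possible for any $\delta>0$.

### 5.1 Upper bound

We prove the upper bound for a general **non-negative linear bandit**. The action set $\mathcal X$ and the losses $c_1,\dots,c_K$ lie in $\{x\in\mathbb R^d_{\ge0}:\|x\|_1\le1\}$, and the losses are fixed in advance. After choosing $x_k\in\mathcal X$, the learner observes a number $Y_k$. Given the past and $x_k$, this number has mean $\langle x_k,c_k\rangle$ and second moment at most $\sigma^2$, where $\sigma\ge1$.

**Theorem 5.2.** *For every $d$, every such $\mathcal X$ and every integer $n\ge1$, some learner satisfies*
$$\mathbb E\sum_k\langle x_k-x,c_k\rangle\le\frac{11K}{n^2}+2n\,16^n\sigma\sqrt K\qquad\text{for all }x\in\mathcal X.$$
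*For constant $\sigma$, taking $n$ to be a small multiple of $\log K$ gives regret $O(K/\log^2K)$.*

The proof has two ingredients. The first is hashing, as in the Count-Min sketch [18]. For $\chi:[d]\to[B]$, let $x^\chi(a)=\sum_{i:\chi(i)=a}x(i)$. Under a uniformly random $\chi$, two distinct coordinates collide with probability $1/B$. For non-negative $x$ and $c$, this gives
$$\langle x,c\rangle\le\langle x^\chi,c^\chi\rangle,\qquad\mathbb E\langle x^\chi,c^\chi\rangle\le\langle x,c\rangle+\frac{\|x\|_1\|c\|_1}B.\tag{4}$$

The second is an estimator whose mean never exceeds the true loss, and is close to it on average. Its magnitude does not depend on the dimension or on the number of actions.

**Lemma 5.3.** *Let $p$ be a distribution with full support on a finite set $\mathcal Z\subset\mathcal X$. There are functions $W:\mathcal Z^2\to[-16^n/4,\,16^n/4]$ and $b:\mathcal Z\to[0,1]$ with the following property. For every $c\ge0$ with $\|c\|_1\le1$, the function $\bar\ell(x)=\mathbb E_{y\sim p}[W(x,y)\langle y,c\rangle]-b(x)$ satisfies*
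$$\bar\ell(x)\le\langle x,c\rangle\quad\text{for all }x\in\mathcal Z,\qquad\mathbb E_{x\sim p}\big[\langle x,c\rangle-\bar\ell(x)\big]\le\frac9{n^2}.$$

*Proof.* Let $\mu=\mathbb E_{x\sim p}[x]$. For each of the $2n$ scales $j=n+1,\dots,3n$, let $U_j=\{i:\mu(i)>2^{-j}\}$.

*One regression per scale.* Let $F_j\subset L^1(p)$ be the span of the functions $x\mapsto x(i)$ for $i\in U_j$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. (Such bases are a standard tool in $\ell_1$ regression [19].) Take such a basis $(f_t)$ of $F_j$, and extend the functionals to $L^1(p)$ by the Hahn–Banach theorem. This gives functions $\varphi_t:\mathcal Z\to[-1,1]$ with $\mathbb E_p[f_t\varphi_{t'}]=\mathbb I\{t=t'\}$. Define
$$W_j(x,y)=\sum_tf_t(x)\varphi_t(y),\qquad u_j(x)=2^{-j}\sum_t|f_t(x)|.$$
Then $\mathbb E_{y\sim p}[W_j(x,y)f(y)]=f(x)$ for all $f\in F_j$. Moreover, $|W_j(x,y)|\le2^ju_j(x)$ and $\mathbb E_p[u_j]\le2^{-j}|U_j|$.

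*The bias is a product.* Put $\xi_j(x)=\sum_{i\notin U_j}x(i)c(i)\ge0$ and $v_j=2^j\,\mathbb E_p[\xi_j]$. The function $x\mapsto\langle x,c\rangle-\xi_j(x)$ lies in $F_j$, so
$$\Big|\mathbb E_y\big[W_j(x,y)\langle y,c\rangle\big]-\big(\langle x,c\rangle-\xi_j(x)\big)\Big|=\big|\mathbb E_y[W_j(x,y)\xi_j(y)]\big|\le u_j(x)\,v_j.\tag{5}$$

*Both factors are summable.* Let $u=\sum_ju_j$. Summing geometric series,
$$\mathbb E_p[u]\le\sum_i\ \sum_{j:\,2^{-j}<\mu(i)}2^{-j}\le2\|\mu\|_1\le2,\qquad\sum_jv_j=\sum_ic(i)\sum_{j:\,2^j\mu(i)\le1}2^j\mu(i)\le2.$$

*Choice of scales.* For each $x$, let $\mathcal J(x)$ consist of the $n$ scales with the smallest values of $u_j(x)$. Each of these values is at most $u(x)/n$. The average of the right side of (5) over $j\in\mathcal J(x)$ is therefore at most
$$b_0(x):=2u(x)/n^2.$$
If $b_0(x)\le1$, set $W(x,\cdot)=\frac1n\sum_{j\in\mathcal J(x)}W_j(x,\cdot)$ and $b(x)=b_0(x)$. In this case
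$$|W(x,y)|\le8^nu(x)/n\le8^nn/2\le16^n/4.$$
If $b_0(x)>1$, set $W(x,\cdot)=0$ and $b(x)=0$. These choices do not depend on $c$.

In both cases,
$$0\le\langle x,c\rangle-\bar\ell(x)\le\xi_{n+1}(x)+2b_0(x).$$
In the first case this follows from (5) and $0\le\xi_j\le\xi_{n+1}$. In the second it follows from $0\le\langle x,c\rangle\le1$. To finish, note that $\mathbb E_p[\xi_{n+1}]\le2^{-n-1}\le n^{-2}$ and $\mathbb E_p[b_0]\le4/n^2$. ∎

*Proof of Theorem 5.2.* Draw $\chi$ once, with $B=n^2$. Assign to $x\in\mathcal X$ the signature $\lfloor Bx^\chi\rfloor$, rounded coordinatewise. This is a vector of $B$ non-negative integers with sum at most $B$, so there are at most $\binom{2B}B\le4^B$ signatures. Let $\mathcal Z$ contain one action for each signature that occurs.

If $x'\in\mathcal Z$ has the same signature as $x$, then $(x')^\chi\le x^\chi+1/B$ coordinatewise. By (4),
$$\mathbb E\langle x',c_k\rangle\le\mathbb E\langle x^\chi,c_k^\chi\rangle+\frac1B\le\langle x,c_k\rangle+\frac2{n^2}.\tag{6}$$

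Run OMD with the negative entropy on the distributions over $\mathcal Z$. In round $k$, draw $x_k\sim p_k$. Take $W$ and $b$ from Lemma 5.3 applied to $p_k$, and use the loss
$$z_k(\cdot)=W(\cdot,x_k)\,Y_k-b(\cdot).$$
Its conditional mean is the function $\bar\ell$ of the lemma for $c=c_k$. Also, $\mathbb E\|z_k\|_\infty^2\le(16^n\sigma/4+1)^2\le(16^n\sigma)^2$. Conditionally on $\chi$, Lemma 5.3 and (2) with a tuned step-size give
$$\mathbb E\sum_k\langle x_k-x',c_k\rangle\le\frac{9K}{n^2}+16^n\sigma\sqrt{2Kn^2\log4}.$$
Averaging over $\chi$ and adding (6) proves the theorem. ∎

*Proof of the upper bound in Theorem 5.1.* For $K<2^{18}$, the bound $DK$ suffices. Otherwise let $n=\lfloor(\log_2K)/18\rfloor$ and $L=\lceil n^2T\rceil$.

For each deterministic proper $\pi$ with $T^\pi(s_0)\le T$, consider the rule that follows $\pi$ for $L$ steps and then follows $\pi_f$. By Markov's inequality, it switches with probability at most $n^{-2}$. Its occupancy measure $\tilde q_\pi$ therefore satisfies
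$$\|\tilde q_\pi\|_1\le2T,\qquad\langle\tilde q_\pi,c_k\rangle\le J_k^\pi+T/n^2.$$
By (1), its episode length has $L^2$ norm at most $L+\sqrt2D\le4n^2T$.

Apply Theorem 5.2 with actions $\tilde q_\pi/(2T)$ and losses $c_k/M$. Let $Y_k$ be the total cost divided by $2TM$, so that $\sigma=2n^2$ is valid. We obtain
$$\mathbb E[R_K]\le2TM\Big(\frac{11K}{n^2}+4n^316^n\sqrt K\Big)+\frac{TK}{n^2}\le\frac{25MTK}{n^2},$$
because $4n^516^n\le2^{9n}\le\sqrt K$. Finally, $n\ge(\log_2K)/36$. ∎

### 5.2 Lower bound

View a finite rooted tree as an MDP. Internal nodes are states, edges are deterministic actions, and every leaf is the goal. An episode either starts at the root, in which case we set $\epsilon=1$, or starts at an extra state. The only action of that state leads to the root with probability $\epsilon$ and otherwise to $g$. An *exit* of a root-to-leaf path is an edge that starts on the path but does not belong to it.

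**Lemma 5.4.** *Let $\Theta$ be a set of root-to-leaf paths, each with exactly $m$ exits, and let $\delta=\min\{1,M/m\}$. If $|\Theta|\ge\max\{2,4\delta K\}$, then every learner with aggregate feedback has $\mathbb E[R_K]\ge\epsilon\delta K/4$ for some $M$-sparse costs.*

**Proof intuition.** The adversary hides a path and charges a random set of its exits. Every other path uses exactly one exit. All wrong paths therefore have the same cost distribution, and the feedback does not reveal where the learner went wrong. In combinatorial terms, the paths and their exits form a 1-cross-intersecting set pair system [23]. The proof is in Appendix C.

*Proof of the lower bound in Theorem 5.1.* Take a complete binary tree of depth $n=\lceil\log_2K\rceil+2$, and let $\Theta$ be its $2^n\ge4K$ root-to-leaf paths. Give each internal node a third edge, leading directly to a leaf. Then $m=2n$ and the diameter is at most $2$.

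Take $\epsilon=(T-1)/n\le1$, so that every policy has expected hitting time at most $T$ from $s_0$. We have $M\le n\le2\log_2K$, and Lemma 5.4 gives
$$\mathbb E[R_K]\ge\frac{(T-1)MK}{8n^2}\ge\frac{MTK}{48\log_2^2K}.\qquad∎$$

**Remark 5.5.** The same tree shows that the rate in Theorem 5.2 is optimal, even without noise. Take $\epsilon=M=1$, and let the actions be the indicator vectors of root-to-leaf paths divided by $n$. The regret is then at least $K/(8n^2)$. Non-negativity is also necessary. If the actions are the standard basis vectors and the loss is minus a hidden basis vector, the regret is linear once $d\ge2K$.

### 5.3 Episodes of bounded length

The tree above has depth of order $\log K$. When the depth is bounded, polynomial rates return. Let $\mathcal R_H^{\rm agg}$ be the dimension-free minimax regret under aggregate feedback over MDPs in which every trajectory has at most $H$ steps. Transitions may be stochastic.

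**Theorem 5.6.** *For all $H\ge1$ and $K\ge M^H$,*
$$\frac1{16H}(MK)^{\frac H{H+1}}\le\mathcal R^{\rm agg}_H\le7H^2\log(eMK)\,(MK)^{\frac H{H+1}}.$$

**Proof intuition.** In each episode we partition the learner's trajectory distribution into about $r^H$ cells. Within a cell, some steps are common to all trajectories, and every other step has probability at most about $1/r$. A sparse cost barely affects these rare steps, so a cell can be treated as one arm with bias about $M/r$. Each step is common to only about $r^{H-1}$ cells, which bounds the variance. Balancing $MK/r$ against $\sqrt{MKr^{H-1}}$ gives the exponent. The partition adapts the spread decompositions used for sunflowers and intersecting families [21, 22]. The proof is in Appendix D.

## 6 Conclusion, limitations and future work

Sparse costs make SSP learnable at a rate independent of the size of the MDP, even when the learner observes one number per episode. The optimal rate is $K^{2/3}$ under bandit feedback and $K/\log^2K$ under aggregate feedback. In both cases the hard instances rely on rare long episodes, which a bound on $T_\star$ does not exclude.

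Our guarantees hold in expectation against oblivious adversaries, and the learners are tuned with knowledge of the problem parameters. The aggregate-feedback algorithms are not computationally efficient. The constant in Theorem 5.1 is large, so that result describes what is learnable in principle. It remains open to find the aggregate rate when $K<2^{\max\{M,T\}}$, and to close the remaining gaps in Corollary 4.3 and Theorem 5.6.

## A Proofs of the preliminary lemmas

*Proof of Lemma 2.1.* Let $q$ be the occupancy measure of the rule that follows $\pi^\star$ for $h-1$ steps and then follows $\pi_f$. It is finite and satisfies the flow equations. Let $\pi(a|s)\propto q(s,a)$ at every state where $q$ is non-zero.

The state marginal $x$ of $q$ satisfies $x=\mathbf 1_{s_0}+xP_\pi$. Iterating gives $x\ge\sum_{t\ge0}\mathbf 1_{s_0}P_\pi^t$, so $q_\pi\le q$. Use $\pi_f$ at all states that $\pi$ cannot reach from $s_0$. This makes $\pi$ proper without changing $q_\pi$.

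By optimality, $\sum_kJ_k^{\pi^\star}\le\sum_k\langle q,c_k\rangle$. The costs of the first $h-1$ steps are equal on the two sides. What remains on the right is at most $DK\,\mathbb P(I_\star\ge h)$. ∎

*Proof of Lemma 2.2.* First-order optimality of $q_{k+1}$ gives
$$\langle q_k-u,z_k\rangle\le D_\psi(u,q_k)-D_\psi(u,q_{k+1})+\big[\langle q_k-q_{k+1},z_k\rangle-D_\psi(q_{k+1},q_k)\big].$$
The bracket is a sum over coordinates. Let $\Delta=q_k(i)-q_{k+1}(i)$. If $\Delta\le0$, coordinate $i$ contributes at most zero. Otherwise, since $\psi_i''$ is non-increasing, it contributes at most
$$z_k(i)\Delta-\tfrac12\psi_i''(q_k(i))\Delta^2\le\frac{z_k(i)^2}{2\psi_i''(q_k(i))}.$$
Sum over $k$, and use $D_\psi(u,q_1)\le\psi(u)-\psi(q_1)$, which follows from optimality of $q_1$. ∎

## B Lower bound under bandit feedback

We prove Theorem 3.1. Fix $\alpha\in[1,2]$, a real number $L\ge T$ and an integer $n$ with $2\le n\le3ML/D$. Set $\epsilon=(T/(3L))^\alpha$ and $p=D/(3L)\le1/3$. We first show that every learner can be forced to incur
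$$\mathbb E[R_K]\ge\tfrac1{96}\min\big\{\epsilon DK,\ \sqrt{3\epsilon DLnK}\big\}.\tag{7}$$

**The MDP.** The states are $s_0,s_1,\dots,s_n$ and $f$.

- At $s_0$, action $j\in[n]$ leads to $s_j$ with probability $\epsilon$, and otherwise to $g$.
- At $s_j$, the action *stay* leads to $g$ with probability $1/L$, and otherwise returns to $s_j$. The action *quit* leads to $f$.
- At $f$, the only action leads to $g$ with probability $1/(D-2)$, and otherwise returns to $f$.

There are $3n+1$ pairs, and quitting shows that the diameter is at most $D$. A geometric variable with mean $L$ has $L^2$ norm at most $\sqrt2L$. The hitting time from $s_j$ when quitting has $L^2$ norm at most $1+\sqrt2(D-2)\le\sqrt2L$. So the hitting time $I$ of every deterministic policy satisfies
$$(\mathbb E I^\alpha)^{1/\alpha}\le1+\epsilon^{1/\alpha}\sqrt2L=1+\sqrt2\,T/3\le T.$$
The moment condition therefore holds for every cost sequence.

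**The costs.** Let $\delta=\frac14\min\{1,\sqrt{n/(\epsilon pK)}\}$. In environment $0$, set $p_j=p$ for all $j$. In environment $i\in[n]$, change $p_i$ to $(1-\delta)p$. Costs are drawn independently in each episode as follows.

- With probability $1/2$, the action at $f$ costs $1$.
- Otherwise, *stay* at $s_j$ costs $1$ with probability $p_j$, under the following coupling. Place disjoint intervals of lengths $p_1,\dots,p_n$ in $[0,M)$, which is possible because $np\le M$. Draw $U$ uniformly from $[0,1)$, and charge each $j$ whose interval contains one of $U,U+1,\dots,U+M-1$.

All other costs are zero. Every realization is $M$-sparse.

**Cost of an episode.** The trajectory in episode $k$ is independent of $c_k$. Suppose that after entering $s_j$ the learner eventually quits with probability $\kappa$. Each *stay* ends the episode with probability $1/L$, so the expected number of stays is $(1-\kappa)L$. The expected cost from $s_j$ is
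$$\tfrac12(1-\kappa)p_jL+\tfrac12\kappa(D-2)\ge\tfrac12p_jL,$$
because $D-2\ge D/3=pL$. Always staying attains equality.

Let $N_i$ count the episodes that begin with action $i$. Comparing with the policy that chooses $i$ and stays,
$$\mathbb E_i[R_K]\ge\frac{\epsilon\delta D}6\,\big(K-\mathbb E_iN_i\big).\tag{8}$$

**Information.** We follow the argument of [24]. After each episode, reveal the cost at $f$, and also the cost of *stay* at the state that was entered, if any. This is at least as informative as bandit feedback. We have
$$\mathrm{kl}\big(p,(1-\delta)p\big)\le\frac{\delta^2p^2}{(1-\delta)p\,(1-(1-\delta)p)}\le2\delta^2p.$$
An episode that begins with action $i$ reveals this Bernoulli variable with probability $\epsilon/2$. All other observations have the same conditional law in environments $0$ and $i$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\epsilon p\delta^2\,\mathbb E_0N_i$. Pinsker's and Jensen's inequalities give
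$$\frac1n\sum_i\mathbb E_iN_i\le\frac Kn+K\delta\sqrt{\frac{\epsilon pK}n}\le\frac{3K}4.$$
By (8), some environment, and hence some fixed cost sequence, has expected regret at least $\epsilon\delta DK/24$. This is (7).

**Part (a).** Let $\alpha=1$, $n_0=(M^2TK/D)^{1/3}>1$ and $G=(DMT^2K^2)^{1/3}$. Note that $MTK/n_0=\sqrt{DTn_0K}=G$. Choose
$$n=\min\big\{\lfloor(N-1)/3\rfloor,\lceil n_0\rceil\big\},\qquad L=\max\{T,\,nD/(3M)\}.$$
Then the right side of (7) equals $\frac1{96}\min\{DK/3,\ MTK/n,\ \sqrt{DTnK}\}$. Since $\min\{N/5,n_0\}\le n\le2n_0$, this is at least $\frac1{288}\min\{DK,\sqrt{DTNK},G\}$.

**Part (b).** Choose $L=T\rho^{-1/(2+\alpha)}$ and $n=\lfloor3ML/D\rfloor\ge2ML/D$. Then $\epsilon=3^{-\alpha}\rho^{\alpha/(2+\alpha)}$. From $MT^2\ge\rho D^2K$ we get $ML^2\ge\epsilon D^2K$, so
$$3\epsilon DLnK\ge6\epsilon ML^2K\ge(\epsilon DK)^2.$$
Thus (7) gives regret at least $\epsilon DK/96\ge DK\rho^{\alpha/(2+\alpha)}/864$. ∎

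## C Lower bound under aggregate feedback

*Proof of Lemma 5.4.* Draw $\theta$ uniformly from $\Theta$. In each episode, independently, put cost $1$ on a uniformly random set of $\min\{M,m\}$ exits of $\theta$. Following $\theta$ costs nothing, so the regret equals the learner's total cost.

Any other root-to-leaf path leaves $\theta$ once and never returns, so it contains exactly one exit. The interaction therefore has the same law as the following one. Let $Z_1,\dots,Z_K$ be independent Bernoulli($\delta$) variables, independent of $\theta$. The total cost of episode $k$ is $Z_k$ if the learner enters the tree and follows a path other than $\theta$, and is zero otherwise.

Consider also a reference run that uses the same randomness, but reports $Z_k$ whenever the tree is entered. This run is independent of $\theta$. Let $\Theta_k$ contain its path in episode $k$, together with its paths in the episodes $k'<k$ with $Z_{k'}=1$. If $\theta\notin\Theta_k$, the two runs agree through episode $k$. Given all the randomness other than $\theta$,
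$$\mathbb P(\theta\in\Theta_k)\le\frac{1+\sum_{k'<k}Z_{k'}}{|\Theta|}.$$
The event that episode $k$ enters the tree and $Z_k=1$ has probability $\epsilon\delta$, and it is independent of $Z_1,\dots,Z_{k-1}$. So the expected cost of episode $k$ is at least
$$\epsilon\delta\Big(1-\frac{1+\delta K}{|\Theta|}\Big)\ge\frac{\epsilon\delta}4.$$
Summing over $k$ and fixing a realization of the costs proves the lemma. ∎

## D Episodes of bounded length

We prove Theorem 5.6.

**Lower bound.** Let $r=\lceil(4MK)^{1/(H+1)}\rceil$, so that $M\le r\le4(MK)^{1/(H+1)}$. Apply Lemma 5.4 to all root-to-leaf paths of the complete $(r+1)$-ary tree of depth $H$, with $\epsilon=1$. Here $m=Hr$ and $\delta=M/(Hr)$. Also $4\delta K\le r^H\le|\Theta|$. The regret is at least $MK/(4Hr)\ge(MK)^{H/(H+1)}/(16H)$.

**Upper bound.** Now let $r=\lfloor(MK)^{1/(H+1)}\rfloor$. If $r=1$, the trivial bound $HK\le2H(MK)^{H/(H+1)}$ suffices. So assume $r\ge2$, and set $\Lambda=\log(eMK)$ and $\tau=\Lambda/r$.

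Draw a uniformly random map $\chi:\Gamma\to[MK]$. The *word* of a trajectory is the sequence of its hashed pairs, padded with the symbol $0$ to length $H$. Put $c_k^\chi(0)=0$ and $\ell_k(y)=\sum_hc_k^\chi(y_h)$. If episode $k$ has word $y^k$ and total cost $Y_k$, then $Y_k\le\min\{H,\ell_k(y^k)\}$.

Let $\mathcal P$ be the convex hull of the laws of the word under deterministic stationary policies. Any $p\in\mathcal P$ can be played by drawing a policy at the start of the episode. Let $\mathcal Y$ be the union of the supports of these laws, so that $\log|\mathcal Y|\le H\Lambda$. By (4), the law $p^\star$ under $\pi^\star$ satisfies
$$\mathbb E_\chi\langle p^\star,\ell_k\rangle\le J_k^{\pi^\star}+H/K.\tag{9}$$

*The partition.* Given $p$ with full support on $\mathcal Y$, we build a tree of nodes $(Z,C)$. Here $Z$ is a set of words, and the *core* $C$ is a set of pairs $(h,a)$ such that $y_h=a$ for all $y\in Z$. The root is $(\mathcal Y,\emptyset)$. Call $(h,a)\notin C$ *frequent* if
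$$p(\{y\in Z:y_h=a\})>\tau\,p(Z).$$
While a node has fewer than $r$ children and its current set $Z$ has a frequent pair $(h,a)$, remove the words with $y_h=a$ from $Z$. Put them in a new child with core $C\cup\{(h,a)\}$. Process the children in the same way.

The words left at a node form its *cell*. A cell is *good* if it is non-empty and has no frequent pair. The cells partition $\mathcal Y$, and they have three properties.

1. *There are at most $2r^H$ cells.* The pairs in a core have distinct positions, so the tree has depth at most $H$.
2. *Each pair belongs to at most $2Hr^{H-1}$ cores.* A pair is added by at most one child of any node. So it is added at no more than $r^{j-1}$ nodes of depth $j$, and each of their subtrees has at most $2r^{H-j}$ nodes.
3. *Cells that are not good have total mass at most $H/K$.* A non-empty such cell has depth less than $H$ and has undergone $r$ removals. It retains at most a fraction $e^{-\tau r}\le1/K$ of its node's initial mass. The initial sets of nodes at the same depth are disjoint.

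*The learner.* Run OMD with the negative entropy on $\mathcal P$. In episode $k$, play $p_k$ and form the partition for $p_k$. For $y$ in a good cell $Z$, set
$$z_k(y)=\frac{Y_k\,\mathbb I\{y^k\in Z\}}{p_k(Z)}.$$
Set $z_k(y)=0$ for all other words.

*Analysis.* Let $\mathbb E_k$ condition on $\chi$ and the earlier episodes. We have $\sum_{(h,a)}c_k^\chi(a)\le HM$. So for a good cell $Z$ with core $C$,
$$\nu(Z):=\mathbb E_k[Y_k\mid y^k\in Z]\le\sum_{(h,a)\in C}c_k^\chi(a)+\tau HM.\tag{10}$$
Since $\mathbb E_k[z_k(y)]=\nu(Z)$ for $y\in Z$, it follows that $\mathbb E_k[z_k(y)]\le\ell_k(y)+\tau HM$ for every $y\in\mathcal Y$. Property 3 and $Y_k\le H$ give $\mathbb E_k[Y_k]\le\mathbb E_k\langle p_k,z_k\rangle+H^2/K$.

Properties 1 and 2, together with (10), give
$$\mathbb E_k\sum_yp_k(y)z_k(y)^2\le H\sum_{Z\text{ good}}\nu(Z)\le H\big(2H^2Mr^{H-1}+2r^H\tau HM\big)\le4H^3M\Lambda r^{H-1}.$$
Combining these bounds with (9), and tuning the step-size in (2),
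$$\mathbb E[R_K]\le\sqrt8\,H^2\Lambda\sqrt{MKr^{H-1}}+\frac{H\Lambda MK}r+H^2+H.$$
Since $\frac12(MK)^{1/(H+1)}\le r\le(MK)^{1/(H+1)}$, this is at most $7H^2\Lambda(MK)^{H/(H+1)}$. ∎
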